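# Sharp leader-mass laws for robust density control with Matérn interactions in two or more dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leaders that hold noisy followers at a target density must work against unknown perturbations. We determine, up to constant factors, the smallest worst-case error achievable with a large leader mass $M$. We consider a torus of dimension $d\ge2$, a smooth positive target, a Matérn interaction of order $s>1$, and arbitrary bounded perturbations. The leaders have unrestricted speed, and their density is at most a fixed multiple of its mean. The optimal long-run mean $L^2$ error is of order $M^{-1/s}$ for $s<3$ and $M^{-1/3}$ for $s\ge3$. The lower bounds hold for every causal controller, even one that measures the perturbation. For $s<3$, a filtered switching feedback attains the optimal order, and controllers without measurements lose a power of $M$. For $s\ge3$, the optimal order is attained in expectation by leaders that stir the followers at random and never observe them. A periodic schedule attains $M^{-1/3}$ up to a logarithm. When $s\ge d$, this guarantee extends to sufficiently many perturbed leaders and any number of followers.

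## I. Introduction

Large populations of robots, vehicles or pedestrians are often easier to regulate through their density than agent by agent. Continuification makes this systematic: a controller is designed for a partial differential equation and then converted into individual inputs [2], [3].

When only some agents accept inputs, these leaders must move the others through their interactions, and the amount of leaders becomes the limiting resource. This question of herdability was studied for shepherding in [5]. A minimum leader mass for unperturbed density control was derived in [4].

Salzano, Maffettone and di Bernardo [1] asked how this mass must grow under unknown perturbations of size $k$. Working on the circle, they replace the perturbation by the constant drifts $\pm k$, design a switching feedback for the two resulting systems, and obtain a mass condition affine in $k$. They leave open higher dimensions, finite populations, and the need to measure both densities everywhere. Disturbance estimates for finite swarms were recently proved in [6], but for directly actuated agents. None of these works determines the best accuracy that a given leader mass can guarantee.

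We determine this accuracy on the torus of any dimension $d\ge2$. We assume a smooth positive target, a Matérn kernel of order $s>1$, and leaders with unrestricted speed and a bounded peak-to-mean density ratio. With diffusion coefficient $D$ and $k/D$ bounded below, the mass needed for a worst-case long-run error $\varepsilon\to0$ is

$$
M^*(\varepsilon)\asymp
\begin{cases}
k\,\big(k/(D\varepsilon)\big)^{s}, & 1<s<3,\\[2pt]
k^2/(D\varepsilon^3), & s\ge3 .
\end{cases}\tag{1}
$$

Measuring the followers improves the exponent if and only if $s<3$. The radial exponential repulsion, which extends the kernel of [1] to higher dimensions, has $s=d$. For this kernel, feedback improves the exponent in the plane but not in three dimensions.

In the first regime the leaders cancel the effect of the perturbation by deconvolution, as in [1]. In the second they erase it by mixing. Leaders generate only gradient fields, but oscillations that disturb the density by $\varepsilon$ produce a net circulation at rate $M\varepsilon$. During one turnover, the perturbation builds up an error $k/\sqrt{DM\varepsilon}$. Equating this with $\varepsilon$ suggests the cubic law. Our lower bound shows that no controller does better.

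Mixing is known to accelerate diffusion [7] and to suppress aggregation [8]. We use Pierrehumbert's random shears [9], whose mixing and dissipation rates were established in [10]–[12]. Their Fourier description [14] and the use of an expected negative Sobolev norm [15] are also known. The closest work on nonuniform targets is [13], where a density-preserving mixing drift is imposed directly. Leaders cannot generate such a drift, so we synthesize it using ideas from oscillatory control [16] and Lagrangian-mean theory [17]. The lower bound follows accumulated strain along trajectories, in the spirit of [18]. Its main new ingredient is a rigidity estimate: a gradient flow that nearly preserves the target can deform the population only slowly.

## II. Mathematical modeling

### A. Microscopic model

Let $\Omega=(\mathbb R/2\pi\mathbb Z)^d$ with $d\ge2$, and normalize $dx$ to total volume one. Leaders and followers obey

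$$
\begin{aligned}
dx_j^L&=(u_j+g_j^L)\,dt, && j=1,\dots,N^L,\\
dx_i^F&=\Big[\frac{M}{N^L}\sum_j f(x_i^F-x_j^L)+g_i^F\Big]dt+\sqrt{2D}\,dW_i, && i=1,\dots,N^F.
\end{aligned}\tag{2}
$$

The $u_j$ are inputs and the $W_i$ are independent Wiener processes. The perturbations are progressively measurable, with $|g_j^L|\le r$ and $|g_i^F|\le k$. They may depend on all agents.

The kernel is

$$
f=-\nabla G,\qquad \widehat G(n)=(1+\ell^2|n|^2)^{-(s+1)/2},\qquad s>1 .
$$

For $s=d$, it is a constant multiple of the periodization of $(x/|x|)e^{-|x|/\ell}$. The same formula with $s=d=1$ gives the kernel of [1].

Write $G^{-1}$ for deconvolution by $G$. Let $\Pi_j$, $j\ge0$, be the Littlewood–Paley projections on frequencies of order $2^j$. The Bernstein multiplier estimates [19, Ch. 2] give

$$
\|\Pi_j(f*\mu)\|_\infty\le C2^{-js}\|\mu\|_\infty,\qquad
\|\Pi_jG^{-1}U\|_\infty\le C2^{j(s+1)}\|\Pi_jU\|_\infty. \tag{3}
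$$

### B. Macroscopic model

The follower probability density $\rho$ satisfies

$$
\partial_t\rho+\operatorname{div}[\rho(v+g)]=D\Delta\rho,\qquad v=f*\rho^L,\qquad |g(x,t)|\le k. \tag{4}
$$

For a prescribed $v$, Itô's formula shows that the law of each follower solves (4) with $g(x,t)=\mathbb E[g_i^F\mid x_i^F(t)=x]$. Conversely, every measurable field bounded by $k$ arises from $g_i^F=g(x_i^F,t)$. Initial densities are continuous unless stated otherwise.

As in the outer loop of [1], the leader density is the input. It is *admissible* if

$$
\int\rho^L\,dx=M,\qquad 0\le\rho^L\le KM, \tag{5}
$$

where $K\ge2$ is fixed. Section V returns to (2).

### C. Problem statement

Fix a smooth probability density $\bar\rho>0$. Set $e=\bar\rho-\rho$, and write $\|\cdot\|$ for the $L^2$ norm.

A *control law* is a possibly randomized causal map from $(\rho(0),g)$ to an admissible $\rho^L$. This includes all well-posed density feedbacks, and also laws that measure $g$. A law is *blind* if it ignores both arguments. The perturbation may react to the past of $\rho^L$ with any positive delay, so the closed loop is defined step by step. Against a deterministic law, this is equivalent to choosing a fixed function $g(x,t)$.

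We seek

$$
\mathcal E(M)=\inf_{\text{laws}}\ \sup_{\rho(0),\,g}\ \limsup_{T\to\infty}\frac1T\int_0^T\mathbb E\|e(t)\|\,dt, \tag{6}
$$

and its analogue $\mathcal E_{\rm b}(M)\ge\mathcal E(M)$ for blind laws.

Fix any $k_0>0$ and assume $k/D\ge k_0$. Constants $c,C>0$, including those implicit in $\asymp$, depend only on $d,s,\ell,K,\bar\rho,k_0$. The threshold in "large $M$" may also depend on $k$ and $D$. Rescaling time replaces $(k,M,D)$ by $(k/D,M/D,1)$, so **all constructions, lemmas and proofs take $D=1$.**

## III. Control design

We construct a feedback law and then a blind law. Section IV shows that one of them has the optimal order for every $s>1$.

### A. Switching feedback and deconvolution

We adapt the switching law of [1] by filtering it at the finest scale the leaders can afford. Put

$$
h=c_1(k/M)^{1/s},\qquad \varepsilon=kh,\qquad \theta=\rho/\bar\rho-1,\qquad P(\theta)=\int_0^\theta|z|(1+z)\,dz,
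$$

with $c_1$ a small constant. Write $\langle F\rangle=\int F\bar\rho\,dx$. Let $\eta_h$ be a standard even mollifier of width $h$, and let $\operatorname{sat}$ denote truncation to $[-1,1]$. Define the mean-zero potential $U$ and the leader density by

$$
\psi=\operatorname{sat}\frac{P-\langle P\rangle}{\varepsilon^2},\qquad
\operatorname{div}(\bar\rho\nabla U)=\frac kh\,\eta_h*\big[\bar\rho(\psi-\langle\psi\rangle)\big],\qquad
\rho^L=M-G^{-1}U. \tag{7}
$$

Then $v=\nabla U$.

**Theorem 1.** For $s>1$ and large $M$, the law (7) is admissible. For every initial density and perturbation,

$$
\limsup_{T\to\infty}\frac1T\int_0^T\|e\|^2dt\le C\,\frac{k^2}{D^2}\Big(\frac kM\Big)^{2/s}.
$$

*Proof.* Schauder estimates give $\|U\|_{C^{2+\alpha}}\le C_\alpha kh^{-1-\alpha}$ for noninteger $\alpha>0$. By (3),

$$
\|\Pi_jG^{-1}U\|_\infty\le C_\alpha kh^{-1-\alpha}2^{j(s-1-\alpha)}.
$$

Take $\alpha<s-1$ when $2^j\le1/h$, and $\alpha>s-1$ otherwise. Summation gives $\|G^{-1}U\|_\infty\le Ckh^{-s}$. We therefore fix the constant in $h$ as follows: with $L=c_2(M/k)^{1/s}$ and $c_2$ small enough that $CkL^s\le M/2$, we take $h=1/L$. Thus it is $c_2=1/c_1$, rather than $c_1$, that must be small, and (5) holds.

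The map $\rho\mapsto v$ is bounded and locally Lipschitz on $C(\Omega)$. The closed loop therefore has a unique global mild solution.

Let $V=\langle|\theta|^3\rangle/6$ and $\tilde g=g-\nabla\log\bar\rho$, so that $|\tilde g|\le Ck$. Integration by parts gives

$$
\dot V=-\langle|\theta||\nabla\theta|^2\rangle+\langle\nabla P\cdot(\nabla U+\tilde g)\rangle .
$$

From (7) and $\|\eta_h*P-P\|_1\le Ch\|\nabla P\|_1$,

$$
\langle\nabla P\cdot\nabla U\rangle\le-\frac kh\big(\langle|P-\langle P\rangle|\rangle-\varepsilon^2\big)+Ck\langle|\nabla P|\rangle .
$$

Young's inequality gives $Ck|\nabla P|\le|\theta||\nabla\theta|^2+C'k^2(|\theta|+|\theta|^3)$.

At least half of any interval of length $l$ lies at distance at least $l/8$ from both $0$ and $-1$. Consequently,

$$
|P(\theta)-P(z)|\ge c(|\theta-z|^2+|\theta-z|^3)\qquad(\theta,z\ge-1).
$$

Choose $z$ with $P(z)=\langle P\rangle$. Since $\langle\theta\rangle=0$, we have $\langle|\theta|^p\rangle\le2^p\langle|\theta-z|^p\rangle$ for $p=2,3$. Combining these bounds, for small $\varepsilon$,

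$$
\dot V\le\frac kh\Big[-c\langle\theta^2+|\theta|^3\rangle+\varepsilon^2+C\varepsilon\langle|\theta|+|\theta|^3\rangle\Big]
\le\frac kh\Big[-\frac c2\langle\theta^2\rangle+C\varepsilon^2\Big].
$$

Averaging in time proves the claim. ∎

### B. Stirring the followers

We first suppose that the target is uniform and that incompressible fields are available. Section III-C removes both assumptions.

For $i=1,\dots,d$, let $\zeta_i$ be smooth, of integral one, and compactly supported in $((i-1)/d,i/d)$. Take independent uniform phases $\omega_i\in[0,2\pi]$. With indices modulo $d$, define one *cycle* by

$$
w^\omega(y,t)=A\sum_{i=1}^d\zeta_i(t)\sin(y_{i+1}-\omega_i)\,\mathbf e_i,\qquad 0\le t\le1.
$$

Let $\mathcal T_t$ be the solution operator of $\partial_t\theta+w^\omega\cdot\nabla\theta=0$. For mean-zero $\theta$, put

$$
\|\theta\|_-^2=\sum_{n\ne0}|n|_\infty^{-1/4}|\hat\theta(n)|^2 .
$$

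**Lemma 1.** There is $A=A(d)$ such that $\mathbb E\|\mathcal T_1\theta\|_-^2\le\frac14\|\theta\|_-^2$.

*Proof.* Take $A\ge1$ and expand each shear in the Bessel functions $J_m$. Averaging over its phase removes all cross terms. The expected Fourier energy thus evolves as a Markov chain on $\mathbb Z^d\setminus\{0\}$. Step $i$ sends $n$ to $n'=n+m\mathbf e_{i+1}$ with probability $J_m(z)^2$, where $z=An_i$.

Suppose $n_i\ne0$, and let $Z=\max(|z|,|n_{i+1}|)\ge A$. We claim that

$$
\Pr(|n'_{i+1}|\le R)\le C(R/Z)^{1/2}\qquad(R\ge1), \tag{8}
$$

with $C$ independent of $A$. The characteristic function of $m$ is $J_0(2z\sin(t/2))$, and $|J_0(x)|\le C|x|^{-1/2}$. Esseen's concentration inequality [20] therefore gives

$$
\sup_a\Pr(|m-a|\le R)\le CR\int_{|t|\le1/R}|J_0(2z\sin(t/2))|\,dt\le C(R/|z|)^{1/2}.
$$

This proves (8) when $Z\le4|z|$. Otherwise we may assume $R\le Z/2$, and the event requires $|m|\ge Z/2>2|z|$. In that range $|J_m(z)|\le(|z|/2)^{|m|}/|m|!\le(\mathrm e/4)^{|m|}$, which again gives (8).

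Set $[m]=\max(|m|,1/A)$. Summing (8) over dyadic $R$ gives

$$
\mathbb E[n'_{i+1}]^{-1/4}\le CA^{1/4}Z^{-1/2}+CZ^{-1/4}\le CZ^{-1/4}.
$$

Hence step $i$ satisfies, for every coordinate $l$,

$$
\mathbb E[n'_l]^{-1/4}\le C[n_l]^{-1/4},\qquad
\mathbb E|n'|_\infty^{-1/4}\le C\max(|n|_\infty,A[n_i])^{-1/4}.
$$

Both bounds also hold when $n_i=0$, since then $n'=n$.

Choose $i$ with $|n_i|=|n|_\infty$ initially. Use the first bound before step $i$ and the second from step $i$ on. The final expected weight is at most $C^dA^{-1/4}|n|_\infty^{-1/4}$. Now take $A$ large. ∎

Fix this $A$. We next add diffusion and forcing, and run the cycle in a time $\tau\le1$.

**Lemma 2.** Let $\theta$ have mean zero and solve

$$
\partial_t\theta+\tau^{-1}w^\omega(y,t/\tau)\cdot\nabla\theta=\operatorname{div}(a\nabla\theta+F),\qquad 0\le t\le\tau, \tag{9}
$$

with $a$ symmetric and $cI\le a\le CI$. The initial value is fixed, while $a$ and $F$ may depend on $\omega$. There are $B,\gamma>0$, independent of $\tau$, such that $\mathcal V=\tau^{-1/8}\|\theta\|_-^2+B\|\theta\|^2$ satisfies

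$$
\mathbb E\mathcal V(\tau)\le(1-\gamma)\mathcal V(0)+C\,\mathbb E\mathcal F,\qquad \mathcal F=\int_0^\tau\|F\|^2dt .
$$

*Proof.* Put $E=\|\theta\|^2$, $N=\tau^{-1/8}\|\theta\|_-^2$ and $Q=\int_0^\tau\|\nabla\theta\|^2dt+\mathcal F$. The energy identity gives

$$
E(\tau)\le E(0)-cQ+C\mathcal F,\qquad |E(t)-E(0)|\le CQ. \tag{10}
$$

The operators $\mathcal T_t^{\pm1}$ are unitary on $L^2$ and uniformly bounded on $H^1$. They are therefore uniformly bounded on $H^{-1}$ and in $\|\cdot\|_-$. By Duhamel's formula and (10), the difference $z=\theta(t)-\mathcal T_{t/\tau}\theta(0)$ satisfies

$$
\|z\|_{H^{-1}}^2\le C\tau Q,\qquad \|z\|^2\le C(E(0)+Q).
$$

Apply $x^{-1/8}\le\eta+C_\eta x^{-1}$ with $x=\tau|n|_\infty^2$. After renaming $\eta$, we obtain for every $\eta>0$

$$
N(t)\le2\tau^{-1/8}\|\mathcal T_{t/\tau}\theta(0)\|_-^2+\eta E(0)+C_\eta Q. \tag{11}
$$

The inequality $1\le x^{-1/8}+x$ gives $E(t)\le N(t)+\tau\|\nabla\theta(t)\|^2$. Average this over the cycle, and use (10) and (11) with $\eta=1/2$. This yields

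$$
E(0)\le C_1(N(0)+Q).
$$

Lemma 1 and (11), now with $\eta=1/(4C_1)$, give $\mathbb EN(\tau)\le\frac34N(0)+C\,\mathbb EQ$. For large $B$, (10) then implies

$$
\mathbb E\mathcal V(\tau)\le\mathcal V(0)-\tfrac14(N(0)+\mathbb EQ)+C\,\mathbb E\mathcal F .
$$

Since $\mathcal V(0)\le(1+BC_1)(N(0)+\mathbb EQ)$, the lemma follows. ∎

### C. Leaders' control

The next lemma reproduces an arbitrary flow using gradient fields, up to a small oscillation.

**Lemma 3.** Let $\bar w(x,t)$ be a smooth field with all derivatives bounded. For small $\varepsilon$, there are diffeomorphisms $\Psi_t$ and mean-zero potentials $U_t$ such that, for every $m$,

$$
\|\Psi_t-\mathrm{id}\|_{C^m}\le C_m\varepsilon,\qquad \|U_t\|_{C^m}\le C_m/\varepsilon,\qquad
|\partial_t\Psi+(\bar w\cdot\nabla)\Psi-\nabla U\circ\Psi|\le C\varepsilon^3 .
$$

The constants depend only on the bounds for $\bar w$. At time $t$, $\Psi_t$ and $U_t$ depend only on $\varepsilon$, on $t/\varepsilon^2$ modulo $2\pi$, and on $\bar w$ and its derivatives at time $t$.

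*Proof.* Seek $\Psi=\sum_{m=0}^4\varepsilon^m\xi_m(x,t,\vartheta)$, with $\xi_0=x$ and $\vartheta=t/\varepsilon^2$, periodic in $\vartheta$. Let $\mathrm D=\partial_t+\bar w\cdot\nabla$ act at fixed $\vartheta$. Then

$$
(\nabla\Psi)^\top(\varepsilon^{-2}\partial_\vartheta\Psi+\mathrm D\Psi)=\sum_{m\ge1}\varepsilon^{m-2}\alpha_m,
$$

where, for $m\le4$,

$$
\alpha_m=\partial_\vartheta\xi_m+\sum_{\substack{i+j=m\\ i,j\ge1}}(\nabla\xi_j)^\top\partial_\vartheta\xi_i+\sum_{\substack{i+j=m-2\\ i,j\ge0}}(\nabla\xi_j)^\top\mathrm D\xi_i .
$$

We make $\alpha_1,\dots,\alpha_4$ gradients. Put $\varphi_i=\cos x_i$ and $\varphi_{d+i}=\sin x_i$. The choice $\xi_1=\sum_{l=1}^{2d}\nabla\varphi_l\cos(l\vartheta)$ makes $\alpha_1$ a gradient.

Proceed successively for $m=2,3,4$. Let $\beta$ be the current $\vartheta$-mean of $\alpha_m$, which does not involve $\xi_m$. Add to $\xi_{m-1}$ the field

$$
\sum_{l=1}^{2d}l^{-1}\nabla\psi_l\sin(l\vartheta),\qquad \psi_i=\beta_i\sin x_i,\quad\psi_{d+i}=-\beta_i\cos x_i .
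$$

This changes $\alpha_{m-1}$ by a gradient and leaves earlier coefficients unchanged. Only its products with the cosine part of $\xi_1$ contribute to the mean of $\alpha_m$. That mean changes by

$$
\frac12\sum_l\big(\nabla^2\varphi_l\nabla\psi_l-\nabla^2\psi_l\nabla\varphi_l\big)
=-\beta-\frac12\nabla\sum_l\nabla\varphi_l\cdot\nabla\psi_l,
$$

so it becomes a gradient. Choose $\xi_m$ so that $\partial_\vartheta\xi_m$ cancels the oscillating part of $\alpha_m$.

We now have $\alpha_m=\nabla p_m$ for $m\le4$. Take $U=(\sum_{m=1}^4\varepsilon^{m-2}p_m)\circ\Psi^{-1}$ and subtract its mean. The omitted terms are $O(\varepsilon^3)$. ∎

By Moser's theorem [21], a smooth diffeomorphism $\chi$ pushes $dx$ to $\bar\rho\,dx$. Concatenate cycles $w^\omega$ into a field $w$, and apply Lemma 3 to $\bar w=(\nabla\chi\,w)\circ\chi^{-1}$. Define

$$
\rho^L(x,t)=M-\tau^{-1}G^{-1}U(x,t/\tau),\qquad \tau=\frac{C_0}{\varepsilon M}. \tag{12}
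$$

For a large constant $C_0$, we have $M/2\le\rho^L\le3M/2$. Thus (12) is an admissible blind law, and $v=\tau^{-1}\nabla U$.

### D. Stability analysis

**Theorem 2.** Let $s>1$ and let $M$ be large.

(a) Take independent phases in each cycle and $\varepsilon=(k^2/(DM))^{1/3}$. For every initial density and perturbation, (12) gives

$$
\limsup_{t\to\infty}\mathbb E\|e(t)\|^2\le C\varepsilon^2 .
$$

(b) For a suitable $\varepsilon\asymp(k^2\log(M/D)/(DM))^{1/3}$, there is a deterministic choice of phases that makes (12) periodic, with period $T\le CD\varepsilon^2/k^2$. For every initial probability measure and every perturbation,

$$
\|e(t)\|\le C\varepsilon\qquad\text{for all }t\ge(d+2)T .
$$

*Proof.* Put $\Theta_t=\Psi_{t/\tau}\circ\chi$, $\mathcal J=\det\nabla\Theta$ and $\theta=(\rho\circ\Theta)\mathcal J-1$. Lemma 3 gives

$$
\partial_t\Theta+\tau^{-1}(w\cdot\nabla)\Theta=v\circ\Theta+O(\varepsilon^3/\tau).
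$$

Changing variables in (4) therefore yields (9) on each cycle, with

$$
a=(\nabla\Theta)^{-1}(\nabla\Theta)^{-\top},\qquad F=-b(1+\theta),
$$

$$
b=(\nabla\Theta)^{-1}\big(g\circ\Theta+O(\varepsilon^3/\tau)\big)+a\nabla\log\mathcal J .
$$

In both cases $\varepsilon^3/\tau\to0$ as $M\to\infty$, so $|b|\le Ck$. Also $(\bar\rho\circ\Theta)\mathcal J=1+O(\varepsilon)$. These facts and the energy identity give, for $t\ge t'$,

$$
\|e\|\le C(\|\theta\|+\varepsilon),\qquad
1+\|\theta(t)\|^2\le \mathrm e^{Ck^2(t-t')}(1+\|\theta(t')\|^2). \tag{13}
$$

(a) Here $k^2\tau=C_0\varepsilon^2$. The state at the start of a cycle is independent of that cycle's phases. Lemma 2 and (13) give

$$
\mathbb E\mathcal V((j+1)\tau)\le(1-\gamma+C\varepsilon^2)\,\mathbb E\mathcal V(j\tau)+C\varepsilon^2 .
$$

Hence $\limsup_j\mathbb E\mathcal V(j\tau)\le C\varepsilon^2$. Estimate (13) covers intermediate times.

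(b) Round $\varepsilon$ so that $\varepsilon^{-2}\in2\pi\mathbb N$. Let $S_n$ be the solution operator of (9) with $F=0$ over $n$ independent cycles, acting on mean-zero functions.

Nash's estimate [22] bounds the squared $L^1\to L^2$ norm of the evolution over one cycle by $C\tau^{-d/2}$. Its proof uses only the energy inequality and $L^1$ contraction, so the divergence-free drift does not affect it. In particular, the Hilbert–Schmidt norm satisfies $\|S_1\|_{\rm HS}^2\le C\tau^{-d/2}$. Applying Lemma 2 to the images of an orthonormal basis gives

$$
\mathbb E\|S_n\|_{\rm HS}^2\le C(1-\gamma)^{n-1}\tau^{-1/8-d/2}.
$$

For some $n\le C\log M$, the right side is at most $\tau$. Select phases for which $\|S_n\|_{\rm HS}^2\le\tau$, and repeat them with period $T=n\tau$. Then $k^2T\le C\varepsilon^2$.

The energy inequality gives $\|\theta(T)-S_n\theta(0)\|^2\le C\int_0^T\|F\|^2dt$. By (13), each period therefore satisfies

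$$
\|\theta((j+1)T)\|^2\le C\varepsilon^2(1+\|\theta(jT)\|^2). \tag{14}
$$

Nash's estimate also holds with the drift $b$, because $k^2T\le1$. From any initial measure it gives $\|\theta(T)\|^2\le C\tau^{-d/2}\le C\varepsilon^{-3d/2}$. Applying (14) at least $d+1$ times, and then (13), proves the claim. ∎

**Remark 1.** Feedback can replace the randomization in (a). At the start of each cycle, choose phases that minimize $\|\mathcal T_1\theta\|_-$. Lemma 2 and (a) then hold without expectations.

## IV. Minimum leader mass

To bound every controller from below, we let the perturbation write a fine pattern into the population. The leaders' field is too smooth to cancel the pattern. It also cannot stretch the pattern quickly without disturbing the density.

**Lemma 4.** There is $\delta>0$ with the following property. Let $2\pi/h$ be an integer, with $h$ sufficiently small depending on $k$. Suppose that a law always produces $v=v'+v''$, where $v'$ is a gradient determined by the current leader density and

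$$
\|v''\|_\infty\le k/2,\qquad \|v'\|_{C^2}\le\Lambda:=\delta/(kh^3).
$$

Suppose also that either (a) $\|v'\|_{C^4}\le\delta k/h^4$, or (b) the law is blind. Then its worst-case cost in (6) is at least $\delta kh/2$.

*Proof.* Put $\varepsilon=kh$. Constants are independent of $\delta\le1$, and $h$ is taken small after $\delta$ and $k$ are fixed. We treat (a) first.

*Step 1: the perturbation.* Divide time into windows of length $h^2$, and $\Omega$ into cubes of side $h$. Fix a nonzero smooth function, compactly supported in the open unit cube and orthogonal to all polynomials of degree at most two. Let $\phi_0$ consist of one spatially rescaled copy in each cube.

In a window starting at $t_0$, let $\Phi_t$ be the flow of $v'$ from $t_0$, and set $\phi=\phi_0\circ\Phi_t^{-1}$. Take

$$
g=k\nabla\phi/|\nabla\phi|,
$$

evaluated at the delayed time $\max(t-\eta,t_0)$, with $g=0$ where the gradient vanishes. The field $\nabla\phi$ is Lipschitz in time, with a constant depending only on $\Lambda$ and $h$. A small fixed delay $\eta>0$ therefore ensures

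$$
(g\pm v'')\cdot\nabla\phi\ge\tfrac k2|\nabla\phi|-k. \tag{15}
$$

We show that the mean of $\|e\|$ exceeds $\delta\varepsilon$ on every window and for every realization. Suppose that it is at most $\delta\varepsilon$ on some window.

*Step 2: rigidity over short times.* Let $X=\mathrm{id}+\xi$ be the flow of $v'$ from $t'$ to $t$, where $0\le t-t'\le c_0/\Lambda$. For a small constant $c_0$, we have $\|\xi\|_{C^2}\le Cc_0\le1/2$. We claim that

$$
\|\xi(t)\|_{H^1}\le C\Big(\varepsilon+\|e(t')\|+\|e(t)\|+\Lambda\int_{t'}^t\|e\|\Big). \tag{16}
$$

The push-forward $\tilde\rho=X_\#\bar\rho$ is bounded in $C^1$. The difference $z=\rho-\tilde\rho$ solves

$$
\partial_tz+\operatorname{div}(v'z)=\Delta z+\operatorname{div}\big[\nabla\tilde\rho-(g+v'')(\tilde\rho+z)\big].
$$

Thus $\frac d{dt}\|z\|^2\le C(\Lambda+k^2)\|z\|^2+Ck^2$. Since $k^2/\Lambda=\varepsilon^3/\delta\le\varepsilon^2$, we get $\|z(t)\|\le C(\|e(t')\|+\varepsilon)$.

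The identity $\tilde\rho(X)\det\nabla X=\bar\rho$ and a Taylor expansion give

$$
(\bar\rho-\tilde\rho)(X)\det\nabla X=\operatorname{div}(\bar\rho\xi)+O(|\xi|^2+|\nabla\xi|^2).
$$

Consequently,

$$
\|\operatorname{div}(\bar\rho\xi)\|\le C(\varepsilon+\|e(t')\|+\|e(t)\|)+Cc_0\|\xi\|_{H^1}.
$$

Let $\mathsf P$ be the orthogonal projection on divergence-free fields, constants included. Because $v'$ is a gradient, $\partial_t\mathsf P\xi=\mathsf P[v'(x+\xi)-v'(x)]$. Hence

$$
\|\mathsf P\xi(t)\|_{H^1}\le C\Lambda\int_{t'}^t\|\xi\|_{H^1}.
$$

Writing $\xi=\mathsf P\xi+\nabla p$, elliptic regularity for $\operatorname{div}(\bar\rho\nabla p)$ gives

$$
\|\xi\|_{H^1}\le C\big(\|\mathsf P\xi\|_{H^1}+\|\operatorname{div}(\bar\rho\xi)\|\big).
$$

Absorbing the term containing $c_0$ and applying Grönwall's inequality proves (16).

*Step 3: at least half of the cubes are only mildly deformed.* Divide the window into $n=\lceil2\Lambda h^2/c_0\rceil\le C\delta/\varepsilon$ equal intervals. In the $j$-th interval, choose $t_j$ at which $\|e\|$ is at most its mean there. For $1\le j<n$, let $\mathrm{id}+\xi_j$ be the flow from $t_j$ to $t_{j+1}$. Summing (16) gives $\sum_j\|\xi_j\|_{H^1}\le C\delta$.

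Put $R=k^2/h$ and $H=(h^2/k)^{1/3}$. Hypothesis (a) reads $\|v'\|_{C^4}\le\Lambda R$, and interpolation gives $\|v'\|_{C^3}\le C\Lambda R^{1/2}$. Every short-time flow in Step 2 therefore satisfies

$$
|\nabla^3\xi|\le CR^{1/2},\qquad|\nabla^4\xi|\le CR. \tag{17}
$$

Note that $H^3R=\varepsilon$, and that $H^2R\to0$ as $h\to0$. The functions

$$
\sigma_j=|\nabla\xi_j|+H|\nabla^2\xi_j|+H^2|\nabla^3\xi_j|
$$

thus have Lipschitz constants at most $C$. Parseval's identity gives $\|\sigma_j\|\le C(\|\nabla\xi_j\|+H^3\|\nabla^4\xi_j\|)$. Hence $\sum_j\|\sigma_j\|\le C\delta$.

Let $\Sigma_j=\sum_{1\le i<j}\sigma_i\circ\Phi_{t_i}$. Wherever $\Sigma_j\le1$, the matrix $\nabla\Phi_{t_j}$ and its inverse are bounded by $C$. Changing variables,

$$
\int\min(\Sigma_n,1)\le\sum_{j<n}\int_{\{\Sigma_j\le1\}}\sigma_j\circ\Phi_{t_j}\le C\delta .
$$

For small $\delta$, at least half of the cubes therefore contain a point where $\Sigma_n\le C\delta$. Call these cubes *good*.

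Suppose $\Sigma_j\le1$ throughout a good cube. Its images at $t_1,\dots,t_j$ then have diameter at most $Ch$, so $\Sigma_{j+1}\le C\delta+Cnh\le C'\delta$ throughout the cube. Here we used $k\ge k_0$. By induction, $\Sigma_n\le C'\delta$ on every good cube.

It follows that, on good cubes and throughout the window,

$$
|\nabla\Phi_t|+|(\nabla\Phi_t)^{-1}|\le C,\qquad |\nabla^m\Phi_t|\le C\delta H^{1-m}\quad(m=2,3,4). \tag{18}
$$

To check the second bound, put $Y_m=H^{m-1}|\nabla^m\Phi_{t_j}|$. By the chain rule, passing to $t_{j+1}$ increases $Y_m$ by at most

$$
C\sigma_jY_m+C(\sigma_j+\varepsilon)(1+Y_1+\dots+Y_{m-1})^m,
$$

with $\sigma_j$ evaluated along the trajectory. Since $\sum_j(\sigma_j+\varepsilon)\le C\delta$, we conclude by induction on $m$ and the discrete Grönwall inequality. By (17), the initial and final partial steps only multiply $Y_m$ by a constant and add terms that vanish as $h\to0$.

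*Step 4: the pattern grows.* Let $\tilde\phi$ be the part of $\phi$ that comes from good cubes. By (18) and $H\ge h$,

$$
|\tilde\phi|\le C,\qquad|\nabla\tilde\phi|\le C/h,\qquad|\Delta\tilde\phi|\le C/h^2,\qquad\int\bar\rho|\nabla\tilde\phi|\ge c/h. \tag{19}
$$

On good cubes, the third derivatives of $\bar\rho(\Phi_t)\det\nabla\Phi_t$ are bounded by $C(1+\delta H^{-3})$. The vanishing moments of the pattern therefore give

$$
\Big|\int\bar\rho\,\tilde\phi\Big|\le Ch^3(1+\delta H^{-3})\le C\delta\varepsilon. \tag{20}
$$

Since $v'$ transports $\tilde\phi$, (15) and (19) imply

$$
\frac d{dt}\int\rho\tilde\phi=\int\rho\big[(g+v'')\cdot\nabla\tilde\phi+\Delta\tilde\phi\big]\ge\frac{ck}h-\frac C{h^2}\|e\|-Ck. \tag{21}
$$

Here we used $\int\bar\rho\Delta\tilde\phi=\int\tilde\phi\Delta\bar\rho=O(1)$.

Choose times in the first and last thirds of the window at which $\|e\|\le3\delta\varepsilon$. By (20), $|\int\rho\tilde\phi|\le C\delta\varepsilon$ at both times. Integrating (21) between them gives

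$$
c\varepsilon/3\le C(\delta+h)\varepsilon .
$$

This is impossible for small $\delta$ and $h$, which proves (a).

*Step 5: blind laws.* In case (b), the perturbations $g$ and $-g$ face the same field $v$. Let $\rho^\pm$ be the resulting densities, and suppose that both mean errors are at most $\delta\varepsilon$ on one window.

Step 2 is unchanged. Repeat Step 3 with $\sigma_j=|\nabla\xi_j|$, which needs only the $C^2$ bound. On good cubes this gives the first bound in (18) and $|\nabla^2\Phi_t|\le Cn\le C/h$. Hence (19) still holds. By (15),

$$
\frac d{dt}\int(\rho^+-\rho^-)\tilde\phi\ge\frac{ck}h-\frac C{h^2}(\|e^+\|+\|e^-\|)-Ck .
$$

The integral is bounded by $C(\|e^+\|+\|e^-\|)$, so the same contradiction follows without (20). The two mean errors thus sum to at least $\delta\varepsilon$ on every window. One of the two perturbations has cost at least $\delta\varepsilon/2$. ∎

**Theorem 3.** In the setting of Section II, the following hold for large $M$.

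(i) If $s\ge3$, then

$$
\mathcal E(M)\asymp\mathcal E_{\rm b}(M)\asymp\Big(\frac{k^2}{DM}\Big)^{1/3}.
$$

If $s\ge d+3$, this remains true without the constraint $\rho^L\le KM$.

(ii) If $1<s<3$, then

$$
\mathcal E(M)\asymp\frac kD\Big(\frac kM\Big)^{1/s},\qquad
\mathcal E_{\rm b}(M)\ge c_{k,D}\big(M^{\max(1,2/s)}\log M\big)^{-1/3}.
$$

In particular, $\mathcal E_{\rm b}/\mathcal E$ grows at least as a positive power of $M$.

*Proof.* Theorems 1 and 2(a) give the upper bounds.

For the lower bounds, put $s_*=\min(s,3)$. By (3) and (5), $\|\Pi_jv\|_\infty\le CM2^{-js_*}$. If $s\ge d+3$, this holds for every nonnegative measure of mass $M$, since $\|\Pi_jf\|_\infty\le C2^{j(d-s)}$. Taking $v'=\sum_{2^j\le L}\Pi_jv$ gives

$$
\|v''\|_\infty\le CML^{-s_*},\qquad
\|v'\|_{C^4}\le CML^{4-s_*},\qquad
\|v'\|_{C^2}\le CM\sum_{2^j\le L}2^{j(2-s_*)}.
$$

In each case below, round $h$ down so that $2\pi/h$ is an integer.

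For $s\ge3$, take $h=c(kM)^{-1/3}$ and $L=1/h$. Since $k\ge k_0$, the hypotheses of Lemma 4(a) hold for small $c$. The lemma gives the lower bound in (i).

For $s<3$, take $h=c(k/M)^{1/s}$ and $L=1/h$. The bounds on $v''$ and $\|v'\|_{C^4}$ hold for small $c$. Also

$$
\|v'\|_{C^2}\le Ckh^{-\max(s,2)}\log(1/h)=o(h^{-3}).
$$

Lemma 4(a) gives the lower bound on $\mathcal E$.

For blind laws with $s<3$, take $L=C(M/k)^{1/s}$, so that $\|v''\|_\infty\le k/2$. Then $\|v'\|_{C^2}\le C_kM^{\max(1,2/s)}\log M$. Apply Lemma 4(b) with $h=c_k(M^{\max(1,2/s)}\log M)^{-1/3}$. Finally, $\max(1,2/s)/3<1/s$, which gives the last assertion. ∎

**Remark 2.** A choice of $h$ and $L$ that works for one mass also works for every smaller mass. Thus $\mathcal E$ is bounded away from zero on bounded ranges of $M$, and inverting Theorem 3 gives (1). In this setting, no finite leader mass guarantees exact convergence against all bounded perturbations.

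## V. Finite population effects

The periodic law needs no density estimate. It can therefore be implemented directly in (2), with the discretization error treated as an additional perturbation.

**Theorem 4.** Let $s\ge d$, let $M$ be large, and put $\varepsilon=(k^2\log(M/D)/(DM))^{1/3}$. Suppose that $N^L=n^d$ for an integer $n\ge CM/k$. There are inputs $u_j$, each using only time and that leader's own position, with the following property. For every $N^F\ge1$, all initial positions and perturbations, and all sufficiently large $t$:

- the density of each follower is within $C\varepsilon$ of $\bar\rho$ in $L^2$;
- for every measurable $\varphi$ with $|\varphi|\le1$,

$$
\mathbb E\Big|\frac1{N^F}\sum_i\varphi(x_i^F(t))-\int\varphi\bar\rho\Big|^2\le C\Big(\varepsilon^2+\frac1{N^F}\Big).
$$

*Proof.* Use Theorem 2(b) with perturbation bound $2k$. The density $\rho^L/M$ lies in $[1/2,3/2]$ and has uniformly bounded spatial derivatives. Moser's construction gives uniformly Lipschitz maps $Z_t$, smooth and periodic in time, that push $dx$ to $(\rho^L/M)\,dx$.

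Divide $\Omega$ into $n^d$ equal cubes with centers $y_j$, and put $z_j=Z_t(y_j)$. Using continuous lifts to $\mathbb R^d$, set

$$
u_j=\dot z_j-(1+rn)(x_j^L-z_j).
$$

After a deterministic transient, $|x_j^L-z_j|\le2/n$.

For $s\ge d$, the kernel satisfies $|f|\le C$ and $|\nabla f(x)|\le C/|x|$. For $y$ in the $j$-th cube, it follows that

$$
|f(x-x_j^L)-f(x-Z_t(y))|\le\frac{C}{n\,|x-Z_t(y)|}.
$$

Since $1/|x|$ is integrable for $d\ge2$, the leaders' field differs from $v$ by at most $CM/n\le k$. The law of each follower thus solves (4) with a perturbation bounded by $2k$. Theorem 2(b) gives the first assertion.

For the second, condition on the past at a multiple $t'$ of $T$ with $(d+2)T\le t-t'<(d+3)T$. Let $\mathbb Q$ be the law of independent followers with drift $v$, started from the same positions. By Girsanov's theorem, the true path law has relative entropy at most $CN^Fk^2T\le CN^F\varepsilon^2$ with respect to $\mathbb Q$.

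Let $Y$ be the empirical mean of $\varphi$ at time $t$, and put $m=\mathbb E_{\mathbb Q}Y$. Theorem 2(b) gives $|m-\int\varphi\bar\rho|\le C\varepsilon$. Hoeffding's inequality gives $\mathbb E_{\mathbb Q}\exp(N^F(Y-m)^2/4)\le3$. The variational inequality for relative entropy then yields

$$
\tfrac14N^F\,\mathbb E(Y-m)^2\le CN^F\varepsilon^2+\log3,
$$

which proves the claim. ∎

## VI. Conclusions

For Matérn interactions of order $s>1$ on tori of dimension at least two, we found the order of the leader mass needed for robust density control under the constraint (5). The answer changes at $s=3$. Below this order, measurements improve the exponent and a filtered switching law is order-optimal. From this order on, blind random stirring matches every causal controller up to a constant, and the exponent depends on neither the dimension nor the order of the kernel.

The results are asymptotic in $M$, and the constants are not explicit. Leader speed is unrestricted, and Theorem 1 treats the leader density as a direct input. We have not determined whether the logarithm for deterministic blind laws is necessary, or whether the bound $\rho^L\le KM$ can be removed for $s<d+3$. The exact blind exponent for $s<2$ also remains open.
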